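# Regularized Federated Recommendation Diverges to the Minimum Nuclear Norm Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

RFRec (Liu et al., CIKM 2024) trains a federated matrix factorization by gradient descent. It penalizes the user vectors, ties the local item matrices to their average, and omits the usual item penalty. We ask what this omission does. In the parameter range where the objective was claimed to be strongly convex, it has no minimizer, and every stationary point predicts zero. Nevertheless, RFRec solves a convex problem. Suppose that the latent dimension is at least the number of items, the initial point meets an explicit condition, and the steps follow the local smoothness. Then the item matrix diverges and the user vectors vanish. For every observation pattern and almost all ratings, their product converges to a completion of minimum nuclear norm. No penalty or initialization scale is sent to zero. We also determine the exact asymptotic rate: accuracy $\varepsilon$ in the objective costs $\Theta(\varepsilon^{-3})$ communication rounds. The proof extends to centralized matrix sensing, where, for Gaussian measurements, weight decay on one factor recovers a matrix whenever nuclear norm minimization does.

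## 1 Introduction

Matrix factorization (MF) predicts ratings by a product $U^\top V$ of user and item features. Both factors normally carry a quadratic penalty. Together, the two penalties act as a nuclear norm penalty on the product [2], which favors low rank but also shrinks the predictions.

Liu et al. [1] proposed a federated version, RFRec. Each client holds a user vector and its own item matrix, and a consensus term pulls these matrices toward their average. The item penalty is deleted, in the expectation that the consensus term will replace it. However, the consensus term does not see the size of the average. Shrinking the user vectors and enlarging a common item matrix by the same factor preserves the predictions and lowers the objective. This raises our question: *when only one factor is penalized, which predictions does RFRec learn, and how fast?*

Existing theory does not answer it, for three reasons. **1) Missing Minimizer**: the analysis in [1] measures the distance to a minimizer that, as we show, does not exist. **2) Special Measurements**: unpenalized MF with vanishing initialization minimizes the nuclear norm for commuting measurements [3] and recovers low-rank matrices under restricted isometry [4], but it does not minimize the nuclear norm in general [5, 6]. **3) Vanishing Hyperparameters**: results for weight decay on both factors [7, 8] or for label noise [9] become exact only as the penalty or the step size tends to zero across runs.

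In this paper, we follow a single run to infinity. The growth of the item matrix makes the fixed user penalty progressively weaker. This happens slowly enough for the penalty to select a completion, while its shrinkage disappears. Our contributions are as follows:

- We show that, under the parameter condition of [1], all stationary points predict zero. The threshold in this statement is sharp.
- We prove that the predictions converge to a minimum nuclear norm completion, for every observation pattern and almost all ratings. We know of no earlier result of this kind for plain gradient descent on a fixed factorized least-squares objective.
- We find the growth of the parameters and the number of communication rounds, including the leading constants.

## 2 Preliminary

### 2.1 Matrix Completion

There are $n$ users and $m$ items. We write $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms, and $\sigma_m$ for the $m$-th largest singular value. Let $\mathcal S\subseteq\mathbb R^{n\times m}$ be the space of matrices supported on the observed entries, and let $\mathcal P$ be the orthogonal projection onto it. The ratings form a nonzero matrix $R\in\mathcal S$ with rows $R_i$.

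A *completion* is a matrix $X$ with $\mathcal PX=R$. It is *optimal* if it attains
$$\nu:=\min\{\|X\|_*:\mathcal PX=R\}>0.$$

### 2.2 Regularized Federated Recommendation

Client $i$ holds $u_i\in\mathbb R^d$ and $V_{(i)}\in\mathbb R^{d\times m}$. Put
$$U=[u_1,\dots,u_n],\qquad V=\frac1n\sum_iV_{(i)},\qquad D_i=V_{(i)}-V,\qquad \|D\|^2=\sum_i\|D_i\|^2.$$
The output model predicts $X=U^\top V$. Let $X_{\rm loc}$ have rows $u_i^\top V_{(i)}$, and let $E=R-\mathcal PX_{\rm loc}$ have rows $e_i^\top$. For $\lambda,\lambda_u>0$, the objective is
$$F=\|E\|^2+\lambda_u\|U\|^2+\frac\lambda2\|D\|^2.\tag{1}$$
The formula printed in [1] is the case in which all entries are observed.

## 3 Methodology

We first show that useful predictions require divergence. We then specify the iteration and give the convergence and communication results. All proofs are in the **Appendix**.

### 3.1 Problem Formulation

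Let $M_r=\max_i\|R_i\|$. Liu et al. state that $F$ is strongly convex on a region of bounded parameters if $\lambda>2M_r^2/\lambda_u+6M_u^2$, where $M_u$ bounds the user vectors. This cannot hold, because $F$ is constant on the subspace $\{U=0,\ D=0\}$. Their threshold has a different meaning.

**Theorem 1 (Collapse).** *If $\lambda\ge2M_r^2/\lambda_u$, then for every $d\ge1$ all stationary points of $F$ have $U=0$, and $F$ has no minimizer.*

If the step sizes have infinite sum, a convergent run has a stationary limit. In this range, it therefore predicts zero. We accordingly study the limit of the predictions and allow the parameters to be unbounded.

### 3.2 Methods

**RFRec.** We consider RFRec without its privacy perturbation, which is gradient descent on (1). In our coordinates, one step is
$$U^+=U+\alpha A,\qquad V^+=V+\alpha B,\qquad D_i^+=D_i+\alpha C_i,\tag{2}$$
where $A=[a_1,\dots,a_n]$ and
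$$a_i=2V_{(i)}e_i-2\lambda_uu_i,\qquad B=\tfrac2nUE,\qquad C_i=2u_ie_i^\top-B-\lambda D_i.$$
We index matrices by a superscript $k$ and scalars by a subscript $k$.

The step in [1] is the inverse of a smoothness constant. On a sublevel set of $F$, the local smoothness is $O(1+\|V\|^2)$, so we take
$$0<\alpha_k\le\frac{\bar\alpha}{1+\|V^k\|^2},\qquad t_k:=\sum_{j<k}\alpha_j\to\infty.\tag{3}$$
Every client can compute this bound from the broadcast matrix $V^k$.

**Centralized version.** For a linear map $\mathcal A$ and a nonzero $y$ in its range, we also consider gradient descent with steps (3) on
$$\|y-\mathcal A(U^\top V)\|^2+\lambda_u\|U\|^2 .$$
Here $\mathcal S$ is the range of $\mathcal A^*$, and $R\in\mathcal S$ solves $\mathcal AR=y$. The completions are then the solutions of $\mathcal AX=y$.

### 3.3 Convergence Results

Define the imbalance matrix
$$H=nVV^\top-UU^\top-\sum_iD_iD_i^\top .$$

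**Assumption 1.** We have $d\ge m$, and the $m$-th largest eigenvalue $h$ of $H^0$ satisfies one of the following:

- (a) $h>0$ and $\lambda\lambda_u>2F_0$;
- (b) $h>(12n/\lambda+2/\lambda_u)F_0$.

For example, let all clients start from $u_i=0$ and a common $V^0$ of rank $m$. Then $F_0=\|R\|^2$ and $h=n\sigma_m(V^0)^2$. Case (a) allows **every scale** of $V^0$ when $\lambda\lambda_u>2\|R\|^2$. Case (b) allows **all penalties** when $V^0$ is large enough. If $d\ge n+m$, then $h>0$ also holds almost surely for Gaussian $U^0$ and a common Gaussian $V^0$, by Sylvester's law of inertia.

Our results on RFRec are stated under Assumption 1 and (3), with $\bar\alpha$ below a positive threshold that depends only on $n,\lambda,\lambda_u,F_0,h$.

**Definition 1.** A completion $X$ is *degenerate* if some nonzero $Z\in\mathcal S$ satisfies $XZ^\top=0$ and $X^\top Z=0$. We call $R$ *regular* if every degenerate completion is optimal.

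A fully observed $R$ is always regular, since it is its own only completion.

**Lemma 1.** *(i) For every $\mathcal S$ and almost every $R\in\mathcal S$, no completion is degenerate.*

*(ii) Fix $X^\star$, and let $\mathcal S$ be spanned by $\ell\le nm$ independent standard Gaussian matrices. Almost surely, no completion of $\mathcal PX^\star$ other than $X^\star$ is degenerate.*

**Lemma 2.** *There is $\sigma>0$ such that $\sigma_m(V^k)\ge\sigma$ for all $k$. Moreover, $F_k$ decreases to $0$.*

Thus the item matrix never loses a direction. The next theorem needs no condition on the ratings.

**Theorem 2 (Divergence).** *For every $R$, we have $U^k\to0$, $D^k\to0$ and $\mathcal PX^k\to R$. There is a number $N\ge\nu$ such that $\limsup_k\|X^k\|_*\le N$ and*
$$\|V^k\|^4\sim\frac{8\lambda_uN^2}{n}\,t_k,\qquad F_k\sim N\sqrt{\frac{n\lambda_u}{8t_k}}.\tag{4}$$

Our main theorem identifies $N$.

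**Theorem 3 (Selection).** *If $R$ is regular, then $N=\nu$, and the distance from $X^k$ to the set of optimal completions tends to zero. If no completion is degenerate, then $X^k$ converges to a single optimal completion. In particular, this happens for every observation pattern and almost all ratings.*

When $R$ is regular and its optimal completion is unique, the limit is independent of $\lambda$, $\lambda_u$, the steps and the initial point. For $n\ge m$, the requirement $d\ge m$ cannot be lowered in a statement about all patterns, since a fully observed $R$ typically has rank $m$.

**Corollary 1 (Exact recovery).** *Theorems 2 and 3 hold for the centralized version, with the coefficient $n$ in (4) replaced by $1$, whenever $V^0(V^0)^\top-U^0(U^0)^\top$ has $m$ positive eigenvalues and $\bar\alpha$ is small enough.*

*In particular, let $y$ consist of $\ell\le nm$ standard Gaussian measurements of a fixed $X^\star\ne0$. Almost surely, if $X^\star$ is the unique minimum nuclear norm solution, then $X^k\to X^\star$ for every $\lambda_u>0$ and every such run.*

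### 3.4 Analysis of Communication Rounds

As in [1], one iteration costs two communication rounds. Since $\inf F=0$, we measure accuracy by $F_k$.

**Corollary 2.** *The steps $\alpha_k=\bar\alpha/(1+\|V^k\|^2)$ satisfy (3). With these steps, the number of rounds needed to reach $F_k\le\varepsilon$ is*
$$(1+o(1))\,\frac{n\lambda_u^2N^4}{6\bar\alpha\,\varepsilon^3}\qquad(\varepsilon\to0),$$
*where $N=\nu$ for regular $R$. For every $R$ and every schedule satisfying (3), the same expression with $\nu$ in place of $N$ is a lower bound.*

The cost is therefore polynomial in $1/\varepsilon$, in contrast to the logarithmic count stated in [1]. For regular $R$, the consensus weight $\lambda$ affects the leading term only through the admissible $\bar\alpha$.

## 4 Worked Examples

We report no numerical experiments. Two exact examples address the following questions:

- **RQ1**: Does RFRec prefer small nuclear norm or small rank when the two conflict?
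- **RQ2**: Are the conditions on the penalties and the initial point needed?

### 4.1 Nuclear Norm versus Rank (RQ1)

Consider the ratings $\begin{pmatrix}x&2\\2&1\end{pmatrix}$ with $x$ unobserved. For $2\times2$ matrices,
$$\|X\|_*^2=\|X\|^2+2|\det X|=x^2+9+2|x-4|.$$
So $\nu=4$, attained only at $x=1$.

The only singular completion has $x=4$. There, the equations of Definition 1 force $Z$ to be a multiple of $(1,-2)^\top(1,-2)$, which is not in $\mathcal S$. Hence no completion is degenerate. By Theorem 3, RFRec predicts $1$ and not the rank-one value $4$. For $\lambda=10$ and $\lambda_u=0.1$, Assumption 1(b) holds with $U^0=0$ and a common $V^0=11I$.

### 4.2 Disagreeing Clients (RQ2)

Take $n=2$ and $m=d=1$, with both ratings equal to $r>0$. Suppose that $e:=\sqrt{\lambda\lambda_u/2}<r$. Choose $u,v>0$ with $uv=r-e$ and $\lambda_uu=ve$. Then $2ue=\lambda v$, so
$$(u_1,V_{(1)})=(u,v),\qquad (u_2,V_{(2)})=(-u,-v)$$
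is stationary. The threshold in Theorem 1 is therefore sharp.

At this point, the Hessian of each client's loss $(r-uv)^2+\lambda_uu^2$ has positive diagonal and determinant $4e(3r-4e)$. The consensus term is convex. If $e<3r/4$, the point is thus a local minimizer with positive definite Hessian. Nearby runs with small steps converge to it and predict zero, since $V=0$ there. So Assumption 1 cannot simply be dropped.

## 5 Related Works

The consensus penalty comes from Hanzely and Richtárik [10], who study convex local losses. For unpenalized MF, Gunasekar et al. [3] conjectured that gradient flow from vanishing initialization minimizes the nuclear norm. Li, Luo and Lyu [5] refuted this; see also Razin and Cohen [6]. Lyu et al. [7] and Boursier, Pesme and Dragomir [8] obtain stationary points of the minimum norm problem as weight decay on all parameters tends to zero, and [7] applies this to overparameterized matrix completion.

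The closest recovery result is due to Stéphanovitch and Stromme [9]. For rank $r$, width at least $n+m$ and $Cr(n+m)$ Gaussian measurements, they show that SGD with label noise reaches any prescribed error if its step is small enough. Corollary 1 gives exact convergence of one deterministic run, at width $m$, from the same Gaussian measurements that the convex program needs. Theorem 3 also covers arbitrary observation patterns. Methods that eliminate one factor by an inner linear solve [11, 12] are designed to minimize such norms. RFRec performs no inner solve.

Our proof adapts several known ideas. The imbalance matrix extends that of Du, Hu and Lee [13], and Min et al. [14] use imbalance to prove convergence. The quantity $F\|V\|^2$ plays the role of the normalized margin in classification [15, 16]. Convergence in direction of unbounded gradient trajectories appears in [16, 17], and the discrete Łojasiewicz argument in [18]. Excluding a suboptimal limit through a direction that must grow is the method of Chizat and Bach [19], also used in [9]. Definition 1 is an analogue of nondegeneracy in semidefinite programming [20].

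## 6 Conclusion

Deleting the item penalty removes the minimizer of the RFRec objective and turns gradient descent into an exact, but slow, solver for nuclear norm minimization. Our rates are asymptotic. We do not treat $d<m$, constant steps, the stochastic variant RFRecF, or the privacy perturbation. We also do not know whether $N=\nu$ for irregular ratings. These form a null set, but it can contain exactly low-rank ratings with missing entries.

## A Appendix

We drop the index $k$ when possible, and constants in $O(\cdot)$ do not depend on $k$. Put
$$s=\|V\|^2,\qquad \Gamma^2=\|A\|^2+\|C\|^2,\qquad g^2=\|\nabla F\|^2=\Gamma^2+n\|B\|^2.$$
Here $\|C\|^2=\sum_i\|C_i\|^2$, and the last equality uses $\sum_iC_i=0$. The definition of $A$ gives
$$VE^\top=\lambda_uU+\tfrac12A-[D_1e_1,\dots,D_ne_n],\tag{5}$$
where the last matrix has norm at most $\|D\|\|E\|$.

**Proof (Theorem 1).** At a stationary point, $UE=0$, $V_{(i)}e_i=\lambda_uu_i$ and $\lambda D_i=2u_ie_i^\top$. Hence
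$$\lambda_u\|U\|^2=\sum_iu_i^\top V_{(i)}e_i=\langle V,UE\rangle+\sum_iu_i^\top D_ie_i=\frac2\lambda\sum_i\|u_i\|^2\|e_i\|^2 .$$
Also $\|e_i\|^2=R_ie_i-u_i^\top V_{(i)}e_i=R_ie_i-\lambda_u\|u_i\|^2$. If $u_i\ne0$, this gives $\|e_i\|^2<\|R_i\|^2\le\lambda\lambda_u/2$. The displayed identity therefore forces $U=0$. Then $D=0$ and $F=\|R\|^2$.

This value is not minimal. Fit one nonzero column of $R$ by a rank-one model with $D=0$, and replace $(U,V)$ by $(U/c,cV)$. For large $c$, we get $F<\|R\|^2$. ∎

**Proof (Lemma 1).** The normal space at $X$ to the manifold $\mathcal M_r$ of rank-$r$ matrices is $\{Z:XZ^\top=0,\ X^\top Z=0\}$. So a completion of rank $r$ is degenerate exactly when it is a critical point of $\mathcal P:\mathcal M_r\to\mathcal S$. Sard's theorem, applied for each $r$, gives (i).

For (ii), consider the map
$$(X,M_1,\dots,M_\ell)\mapsto(\langle M_j,X-X^\star\rangle)_{j\le\ell},\qquad X\in\mathcal M_r\setminus\{X^\star\}.$$
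Varying the $M_j$ shows that it is a submersion. By the parametric transversality theorem, for almost every $(M_j)$, zero is a regular value of the map in $X$ alone. At its zeros, no nontrivial combination of the $M_j$ is normal to $\mathcal M_r$. ∎

Before proving Lemma 2, we need a descent inequality that is nearly exact in the direction $B$.

**Lemma 3 (Descent).** *For small enough $\bar\alpha$, there is a constant $K$ with $K\bar\alpha\le\frac12$ such that*
$$\Delta:=F-F^+\ge\tfrac\alpha2\Gamma^2+\alpha(1-K\alpha)n\|B\|^2\ge\tfrac\alpha2g^2.\tag{6}$$
*Consequently, $\sum_k\alpha_kg_k^2\le2F_0$ and $\sqrt{s_k}\le\sqrt{s_0}+\sqrt{2F_0t_k}$. None of this uses $t_k\to\infty$.*

**Proof.** Assume inductively that $F\le F_0$, and let $\bar\alpha\le1$. Then $U,D,E,B,C$ are bounded, and $\|A\|=O(\sqrt{1+s})$. Let $Z_1$ and $Z_2$ have rows $a_i^\top V_{(i)}+u_i^\top(B+C_i)$ and $a_i^\top(B+C_i)$, respectively. Expanding (1) gives
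$$F^+=F-\alpha g^2+\alpha^2\Big(\|\mathcal P(Z_1+\alpha Z_2)\|^2-2\langle E,Z_2\rangle+\lambda_u\|A\|^2+\tfrac\lambda2\|C\|^2\Big).$$
The bracket is at most $K\big((1+s)\Gamma^2+n\|B\|^2\big)$, where $K$ depends only on $n,\lambda,\lambda_u,F_0$. Taking $K\bar\alpha\le\frac12$ proves (6) and continues the induction. The consequences follow by summation and Cauchy–Schwarz. ∎

**Proof (Lemma 2).** For a unit vector $z\in\mathbb R^d$, put $\xi_i=z^\top u_i$ and $\delta_i=D_i^\top z$. By (2),
$$z^\top(H^+-H)z\ge\alpha\Phi(z)-\alpha^2g^2,$$
where
$$\Phi(z)=2z^\top\Big(nVB^\top-UA^\top-\sum_iD_iC_i^\top\Big)z=\sum_i\big(4\lambda_u\xi_i^2+2\lambda\|\delta_i\|^2-8\xi_i\delta_i^\top e_i\big).\tag{7}$$
Minimizing over each $\xi_i$ gives
$$\Phi(z)\ge\frac4{\lambda_u}\sum_i\Big(\frac{\lambda\lambda_u}2-\|e_i\|^2\Big)\|\delta_i\|^2.$$
Since $nVV^\top\succeq H$, the number $n\sigma_m(V)^2$ is at least the $m$-th largest eigenvalue of $H$.

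*Case (a).* Here $\|e_i\|^2\le F_0<\lambda\lambda_u/2$, so $\Phi\ge0$ and $H^k\succeq H^0-2\bar\alpha F_0I$. For $\bar\alpha\le h/(4F_0)$, we may take $\sigma^2=h/(2n)$.

*Case (b).* Put $\sigma^2=12F_0/\lambda$. Then $\sigma_m(V^0)\ge\sigma$. Assume that this bound holds through step $k$. At these steps, $\|D_i\|^2\le2F_0/\lambda$ gives
$$\sigma_m(V_{(i)})^2\ge(\sqrt{12}-\sqrt2)^2F_0/\lambda\ge4.2F_0/\lambda.$$
Since $\|V_{(i)}e_i\|^2=\|\frac12a_i+\lambda_uu_i\|^2\le\frac12\|a_i\|^2+2\lambda_uF_0$, we obtain
$$\|e_i\|^2\le\frac{\lambda\lambda_u}{2.1}+\frac{\lambda\|a_i\|^2}{8F_0}.$$
Together with $\|\delta_i\|^2\le2F_0/\lambda$, this yields $\Phi(z)\ge-g^2/\lambda_u$. Hence $H^{k+1}\succeq H^0-(2/\lambda_u+2\bar\alpha)F_0I$. For small $\bar\alpha$, condition (b) gives $\sigma_m(V^{k+1})\ge\sigma$.

*The objective tends to zero.* In both cases, $\|e_i\|\le\theta\sqrt{\lambda\lambda_u/2}+O(g)$ for some $\theta<1$. Sum (7) over an orthonormal basis. The middle expression gives $O(\sqrt s\,g)$, because $s\ge\sigma^2$. The right expression gives at least
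$$(1-\theta)\big(4\lambda_u\|U\|^2+2\lambda\|D\|^2\big)-O(g).$$
Thus $\|U\|^2+\|D\|^2=O(\sqrt s\,g)$. By (5), $\sigma\|E\|=O(\|U\|+\|D\|+g)$. Since $g=O(\sqrt s)$, it follows that $F=O(\sqrt s\,g)$.

If $\inf_kF_k>0$, Lemma 3 now gives $g_k^2\ge c/(1+t_k)$ for some $c>0$. But $\sum_k\alpha_k/(1+t_k)=\infty$, which contradicts $\sum_k\alpha_kg_k^2<\infty$. ∎

From here on, all estimates are for sufficiently large $k$.

**Proof (Theorem 2).** Lemma 2 gives $U,D,E\to0$. Since $\|X_{\rm loc}-X\|\le\|U\|\|D\|$, we have $\|R-\mathcal PX\|=O(\sqrt F)\to0$. Put $\rho=sF$. The matrix $X+R-\mathcal PX$ is a completion, so
$$\nu-o(1)\le\|X\|_*\le\|U\|\|V\|\le\sqrt{\rho/\lambda_u}.\tag{8}$$
In particular, $s\to\infty$.

*Step 1: the user penalty dominates.* Multiply (5) on the right by $E$, and use $UE=\frac n2B$. This gives
$$\frac{\sigma}{\sqrt m}\|E\|^2\le\|VE^\top E\|\le O(g)+\|D\|\|E\|^2,$$
so $\|E\|^2=O(g)$. Next,
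$$\lambda\|D\|^2=2\sum_iu_i^\top D_ie_i-\langle D,C\rangle\le\|U\|\big(\|D\|^2+\|E\|^2\big)+O(g),$$
so $\|D\|^2=O(g)$. Define $b=n\langle V,B\rangle=2\langle VE^\top,U\rangle$. From (1) and (5),
$$F=\lambda_u\|U\|^2+O(g),\qquad VE^\top=\lambda_uU+O(g),\qquad b=2F+O(g).\tag{9}$$

*Step 2: $\rho$ converges.* Write $B=\frac b{ns}V+B_\perp$, where $\langle B_\perp,V\rangle=0$. Then $|b|\le\sqrt{ns}\,g$, and
$$ns\|B\|^2=\frac{b^2}n+ns\|B_\perp\|^2,\qquad s^+-s=\frac{2\alpha b}n+\alpha^2\|B\|^2=O(1).$$
By (6), the bound $\alpha s\le\bar\alpha$, and (9),
$$s\Delta\ge\frac{\alpha s}2\big(\Gamma^2+\|B_\perp\|^2\big)+\frac{\alpha b^2}n-O(\alpha g^2),\qquad F(s^+-s)=\frac{\alpha b^2}n+O(\sqrt s\,\alpha g^2).$$
Substitute these into $\rho^+-\rho=-s\Delta+F(s^+-s)-\Delta(s^+-s)$. The terms $\alpha b^2/n$ cancel, leaving
$$\rho^+\le\rho-\frac{\alpha s}2\big(\Gamma^2+\|B_\perp\|^2\big)+O(\sqrt s\,\Delta).\tag{10}$$
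Since $R\neq0$, we have $F>0$, and
$$\sqrt s\,\Delta=\sqrt\rho\,\frac{\Delta}{\sqrt F}\le(1+\rho)\big(\sqrt F-\sqrt{F^+}\big).$$
The last differences are summable, so (10) shows that $1+\rho$ is bounded. It follows that $\sum_{j\ge k}\sqrt{s_j}\,\Delta_j=O(\sqrt{F_k})$. By (10) again, $\rho$ converges. Write its limit as $\lambda_uN^2$ with $N\ge0$. Then (8) gives $N\ge\nu$ and $\limsup_k\|X^k\|_*\le N$.

*Step 3: the rate.* By (9), $s^+-s=4\alpha F/n+O(\alpha g)$. Multiplying by $s^++s=(2+o(1))s$ gives
$$(s^+)^2-s^2=\big(8\lambda_uN^2/n+o(1)\big)\alpha+O(\alpha sg).$$
Now $2\alpha sg\le\alpha s^{-1/2}+s^2\cdot\alpha\sqrt s\,g^2$, and $\alpha\sqrt s\,g^2\le2\sqrt s\,\Delta$ is summable. Hence
$$s_{k+1}^2=(1+\epsilon_k)s_k^2+\big(8\lambda_uN^2/n+o(1)\big)\alpha_k,\qquad\sum_k|\epsilon_k|<\infty.$$
Multiply by $\prod_{j>k}(1+\epsilon_j)$, which tends to $1$, and telescope. This gives $s_k^2\sim8\lambda_uN^2t_k/n$. The second formula in (4) follows from $F=\rho/s$. ∎

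**Rescaling.** To prove Theorem 3, define
$$\hat U=\sqrt{s/N}\,U,\qquad\hat V=\sqrt{N/s}\,V,\qquad Y=\frac{sE}{\lambda_uN}\in\mathcal S,$$
$$\beta=\frac{2\lambda_uN^2\alpha}{ns^2},\qquad\zeta=s^{3/2}\big(\Gamma^2+\|B_\perp\|^2\big)^{1/2}+s^{-1/4},\qquad\eta=|\rho-\lambda_uN^2|.$$
Here $\beta$ is the rescaled step, $\zeta$ measures the failure of stationarity, and $\eta\to0$. We have $\hat U^\top\hat V=X$, $\|\hat V\|^2=N$ and $\|\hat U\|^2\le N+o(1)$. By (4), $\beta_k\sim\alpha_k/(4t_k)\to0$, so
$$\tau_k:=\sum_{j<k}\beta_j\sim\tfrac14\log t_k\sim\log\|V^k\|.\tag{11}$$
Also $\sum_{j\ge k}\beta_js_j^{-1/2}=O\big(\sum_{j\ge k}\alpha_jt_j^{-5/4}\big)=O(s_k^{-1/2})$. Summing (10) from $k$ to infinity therefore gives
$$T_k:=\sum_{j\ge k}\beta_j\zeta_j^2=O\big(\eta_k+s_k^{-1/2}\big).\tag{12}$$

From $g\le\Gamma+\sqrt n\|B_\perp\|+|b|/\sqrt{ns}$ and $b=O(1/s+g)$, we get
$$sg=O\big(s^{-1/2}(1+\zeta)\big)=O(\zeta).\tag{13}$$
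By (9), $\hat VY^\top-\hat U=O(\sqrt s\,g)$. The decomposition of $B$ gives $\hat UY=\frac{sb}{2\lambda_uN^2}\hat V+O(\zeta)$, where $sb=2\rho+O(sg)$. Thus
$$\hat VY^\top=\hat U+O(\zeta),\qquad\hat UY=\hat V+O(\zeta+\eta).\tag{14}$$

Finally, we write the update of $V$ in two ways:
$$V^+=\Big(1+\frac{\alpha b}{ns}\Big)V+\alpha B_\perp=V+\frac{2\alpha}{n\lambda_u}VE^\top E+O(\alpha g\|E\|).$$
In the first, $\alpha b/s\to0$, so the direction of $V$ moves by $O(\alpha\|B_\perp\|/\sqrt s)$. In the second, $\alpha g\|E\|=O(\beta\,sg\,\|Y\|)$. Therefore
$$\hat V^+-\hat V=O(\beta\zeta),\qquad V^+=V(I+\beta Y^\top Y)+O(\beta\zeta\|Y\|).\tag{15}$$

**Lemma 4.** *Suppose that no completion of nuclear norm $N$ is degenerate. Then $\sum_k\beta_k\zeta_k<\infty$, and $(\hat U^k,\hat V^k)$ converges to a pair $(U_*,V_*)$. There is $Y_*\in\mathcal S$ with*
$$V_*Y_*^\top=U_*,\qquad U_*Y_*=V_*,\qquad\langle R,Y_*\rangle=N,\tag{16}$$
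*and $\|Y^k-Y_*\|=O(\zeta_k)+o(1)$.*

**Proof.** *Step 1: accumulation points.* Suppose that $(\hat U^k,\hat V^k)\to(U_*,V_*)$ along a subsequence. Let $k'$ be the first index at least $k$ with $\zeta_{k'}\le\sqrt{T_k}$. It exists because $T_k>0$, $\sum_j\beta_j=\infty$ and $\sum_j\beta_j\zeta_j^2<\infty$. For $k\le j<k'$, we have $\zeta_j\le\zeta_j^2/\sqrt{T_k}$. So (15) gives $\hat V^{k'}-\hat V^k=O(\sqrt{T_k})\to0$.

Pass to a further subsequence with $\hat U^{k'}\to U'$. Evaluating $\hat UY\hat V^\top$ at $k'$ with each equation in (14) gives $U'U'^\top=V_*V_*^\top$. The completion $X'=U'^\top V_*$ thus satisfies $X'^\top X'=(V_*^\top V_*)^2$, so $\|X'\|_*=\|V_*\|^2=N$. By hypothesis, $X'$ is not degenerate. Hence $Z\mapsto(V_*Z^\top,U'Z)$ is injective on $\mathcal S$.

By (14), the matrices $Y^{k'}$ are then bounded. Any accumulation point $Y_*$ of them satisfies $V_*Y_*^\top=U'$ and $U'Y_*=V_*$. For every $W$ such that $W^\top V_*$ is a completion,
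$$\langle W,U'\rangle=\langle W^\top V_*,Y_*\rangle=\langle R,Y_*\rangle.$$
Taking $W=U'$ shows that this number is $\|U'\|^2=N$. If also $\|W\|^2\le N$, then $\|W-U'\|^2\le0$. In particular, $U_*=U'$. So (16) holds at every accumulation point, and $V_*$ determines $U_*$.

The injectivity holds at every accumulation point of a bounded sequence. Hence there is $c>0$ such that, for large $k$,
$$\|\hat V^kZ^\top\|+\|\hat U^kZ\|\ge c\|Z\|\qquad\text{for all }Z\in\mathcal S.\tag{17}$$
With (14), this gives $\|Y^k\|=O(1+\zeta_k)$.

*Step 2: finite length.* We use the Łojasiewicz gradient inequality (see [18]) in its compact form. For a polynomial $L$, a compact set and a value $N$, there are $\chi\in(1,2]$ and $K',\delta>0$ such that $|L-N|\le K'\|\nabla L\|^\chi$ at all points of the set where $|L-N|\le\delta$. We apply it to
$$L(U,V,Y)=\tfrac12\|U\|^2+\tfrac12\|V\|^2+\langle Y,R-U^\top V\rangle,\qquad Y\in\mathcal S.$$
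Its gradient is $(U-VY^\top,\ V-UY,\ R-\mathcal P(U^\top V))$.

Consider the indices with $\zeta\le1$. There, the triples $(\hat U,\hat V,Y)$ are bounded. By (9), (13), (14) and $\|R-\mathcal PX\|=O(s^{-1/2})$, they satisfy
$$L-N=\frac{\rho-\lambda_uN^2}{2\lambda_uN}+O(s^{-1/2}),\qquad\|\nabla L\|=O(\zeta+\eta).$$
Hence $\eta=O(\zeta^\chi+\eta^\chi+s^{-1/2})$. Since $\eta\to0$ and $s^{-1/2}\le\zeta^2\le\zeta^\chi$, equation (12) gives $T_k=O(\zeta_k^\chi)$. This bound is trivial when $\zeta_k>1$. Therefore, for all large $k$,
$$\beta_k\zeta_k=\frac{T_k-T_{k+1}}{\zeta_k}=O\Big(\int_{T_{k+1}}^{T_k}w^{-1/\chi}\,dw\Big).$$
The right side is summable because $\chi>1$. By (15), $\hat V^k$ converges, and by Step 1, so does $\hat U^k$. The last claim follows from (14), (16) and (17) with $Z=Y^k-Y_*$. ∎

**Lemma 5.** *Under the hypothesis of Lemma 4, $\|Y_*\|_{\rm op}\le1$ and $N=\nu$.*

**Proof.** Let $G=Y_*^\top Y_*$. For a unit vector $z$, put $v_k=(V^k)^\top z$. By Lemma 4, $(Y^k)^\top Y^k-G=o(1)+O(\zeta_k+\zeta_k^2)$. So (15) gives, uniformly in $z$,
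$$\|v_{k+1}-(I+\beta_kG)v_k\|\le\big(o(\beta_k)+\omega_k\big)\big(\|v_k\|+\sigma\big),$$
where $\omega_k=O(\beta_k\zeta_k+\beta_k\zeta_k^2)$ is nonnegative and summable.

Suppose that the top eigenvalue $\gamma$ of $G$ exceeds $1$, and let $\Pi$ project onto its eigenspace. Choose $\gamma'\in[1,\gamma)$ at least as large as all other eigenvalues, and put $\bar\gamma=(\gamma+\gamma')/2>1$. Choose $k_0$ so that the term $o(\beta_k)$ is at most $(\gamma-\gamma')\beta_k/6$ for $k\ge k_0$, and so that $\sum_{k\ge k_0}\omega_k\le1/20$.

By Lemma 2, $(V^{k_0})^\top$ maps the range of $V^{k_0}$ onto $\mathbb R^m$. Choose a unit vector $z$ in that range with $\Pi v_{k_0}=v_{k_0}$. Then $\|v_{k_0}\|\ge\sigma$. Put
$$p_k=\|\Pi v_k\|,\qquad q_k=\|v_k-\Pi v_k\|+\sigma,\qquad\kappa_k=\prod_{k_0\le j<k}(1+12\omega_j)\in[1,2].$$
We claim that $q_k\le\kappa_kp_k$ for $k\ge k_0$. This holds at $k_0$. If it holds at $k$, then $\|v_k\|+\sigma\le3p_k$, so
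$$p_{k+1}\ge(1+\bar\gamma\beta_k-3\omega_k)p_k,\qquad q_{k+1}\le(1+\bar\gamma\beta_k+3\omega_k)\kappa_kp_k.$$
The second bracket is at most $1+12\omega_k$ times the first, which proves the claim.

The lower bounds on $p_{k+1}$ now give
$$\log\|V^k\|\ge\log p_k\ge(\bar\gamma-o(1))\tau_k.$$
This contradicts (11). Hence $\|Y_*\|_{\rm op}\le1$. Every completion $X$ then satisfies
$$\|X\|_*\ge\langle X,Y_*\rangle=\langle R,Y_*\rangle=N.$$
So $\nu\ge N$, and Theorem 2 gives equality. ∎

**Proof (Theorem 3).** Let $R$ be regular. If $N>\nu$, then no completion of nuclear norm $N$ is degenerate, and Lemma 5 gives a contradiction. Thus $N=\nu$. By Theorem 2, $X^k$ is bounded and all its accumulation points are optimal completions.

If no completion is degenerate, Lemma 4 shows that $X^k=(\hat U^k)^\top\hat V^k$ converges. The last statement follows from Lemma 1(i). ∎

**Proof (Corollary 1).** Put $E=\mathcal A^*(y-\mathcal AX)\in\mathcal S$. The centralized iteration is (2) with $D=C=0$ and with the coefficient $n$ replaced by $1$. Make the same replacement in $H,g,b,\beta$.

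Since $\mathcal A$ is injective on $\mathcal S$, the quantities $\|y-\mathcal AX\|$, $\|E\|$ and $\|R-\mathcal PX\|$ agree up to constant factors. The expansion in Lemma 3 holds with $\mathcal A$ in place of $\mathcal P$, and $K$ now also depends on $\mathcal A$. Equation (7) becomes $\Phi(z)=4\lambda_u\|U^\top z\|^2\ge0$. So case (a) of Lemma 2 needs only $h>0$, and summing (7) gives $\|U\|^2=O(\sqrt s\,g)$ directly.

All later estimates use the data term only through the comparison above, so they hold unchanged. If $X^\star$ is the unique optimal completion, Lemma 1(ii) shows that $R$ is almost surely regular. Theorem 3 then gives $X^k\to X^\star$. ∎

**Proof (Corollary 2).** Take $\alpha_k=\bar\alpha/(1+s_k)$. If $t_k$ were bounded, Lemma 3 would bound $s_k$. The steps would then be bounded below, a contradiction. So (3) holds.

By (4), $s_k\sim c\sqrt{t_k}$ with $c^2=8\lambda_uN^2/n$. Therefore
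$$t_{k+1}^{3/2}-t_k^{3/2}\sim\tfrac32\alpha_k\sqrt{t_k}\to\frac{3\bar\alpha}{2c}.$$
It follows that
$$s_k^3\sim\frac{12\bar\alpha\lambda_uN^2}{n}\,k,\qquad F_k^3=\frac{\rho_k^3}{s_k^3}\sim\frac{n\lambda_u^2N^4}{12\bar\alpha k}.$$
Solving $F_k\le\varepsilon$ for $2k$ gives the stated count. For any schedule satisfying (3), the limit above becomes an upper bound on the limit superior. The same computation, together with $N\ge\nu$, gives the lower bound. ∎
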